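# The Exact Cost of Stabilization in Screening Multiple Predictors of a Survival Outcome at Small Significance Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much data must be spent to obtain the normal calibration of the stabilized one-step test of Huang, Luedtke and McKeague. We study the martingale leading term of the statistic, for bounded variables under independent censoring. The cost is the worst-case factor by which the sample size must be multiplied, as the sample size tends to infinity and then the level tends to zero.

Suppose that one predictor is selected at each step, after a burn-in fraction $\kappa$. With equal score variances, the factor needed to detect signals at the Bonferroni boundary is $1+1/(1-\kappa)$. This equals $3$ at the recommended $\kappa=1/2$. If linear combinations of predictors may be selected and the steps receive deterministic weights $w$, with $\int_0^1w^2=1$, the factor is exactly $1/\min_u\{u+(\int_u^1w)^2\}$.

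The lower bounds hold for all selection rules. With linear combinations, the upper bound holds at every alternative, against any test based on the marginal scores whose rejection region can be smoothed. This covers closed regions in fixed dimension, and maximum-type tests with arbitrarily dependent predictors when $\log p=o(n^{1/7})$. The best burn-in is then one fifth of the sample, with factor $5/4$. The best weights have factor $1+e^{-2}$.

## 1 Introduction

Studies of drug resistance and cancer prognosis often ask whether any of a large number of genetic features is associated with a right-censored outcome. The largest estimated marginal slope is a natural test statistic, but its null distribution depends on the correlations among the features. McKeague and Qian (2015) and Huang, McKeague and Qian (2019) calibrate it by resampling.

Huang, Luedtke and McKeague (2021), henceforth HLM, avoid resampling by adapting the stabilization method of Luedtke and van der Laan (2018). The subjects are processed in order. After a burn-in, the predictor that looks best so far is evaluated on the next subject, and the evaluation is divided by its standard deviation. The sum is asymptotically a martingale with known variance, so it has a normal limit. HLM anticipate a small loss of power and recommend using half of the sample as burn-in.

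We ask how large this loss can be, and how far it can be reduced by changing the burn-in, the weights or the selection rule. A competing test receives $n$ subjects and the stabilized test receives $cn$. We find the critical value of $c$ as $n\to\infty$ and then the level $\alpha$ tends to zero. This is the order of limits that connects Pitman and Bahadur efficiency (Wieand, 1976).

| Weights | One predictor per step | Linear combinations |
|---|---|---|
| Equal, burn-in $1/2$ (HLM) | $3$ | $2$ |
| Equal, no burn-in | $\mathbf 2$ | $4/3$ |
| Equal, burn-in $1/5$ | $9/4$ | $5/4$ |
| The weights $w^*$ of Corollary 4.4 | $2+e^{-2}$ | $\mathbf{1+e^{-2}}$ |

*Table 1. Critical sample-size factors for detecting every signal at the Bonferroni boundary, with bounded scores of equal variance. The upper bounds assume $\log p=o(n^{1/4})$ in the first column and $\log p=o(n^{1/7})$ in the second. Bold entries are optimal over all weight profiles.*

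The second column also holds in a stronger sense. Given any competing test based on the marginal scores, subject to a smoothing condition, we construct a stabilized test that matches its power at every alternative. The error vanishes with $\alpha$. The construction needs neither equal variances nor knowledge of the covariance matrix.

There are three main steps. For the lower bounds, we hide an active predictor among just enough others that it cannot be located before a chosen time. Variance spent before that time is wasted. For the upper bound, we first bound the competing test by a martingale that spends its variance at data-dependent times. We then reschedule that martingale. Its drift depends only on the sum of its coefficient vectors, so these vectors can wait in a queue and be applied to later subjects at the prescribed rate. The condition for the queue to empty is the same as the condition in the lower bound.

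The power lost through a single split of the sample has been studied since Moran (1973) and Cox (1975). Cox treated one nonzero mean among many, which is the configuration behind our lower bounds. Kim and Ramdas (2024) found a $\sqrt2$ loss for particular split statistics, and Kim and Ramdas (2025) proved rate optimality for a split test of an argmin. Chatterjee and Ramdas (2025) replaced the split by a martingale in a kernel test and reported a minor loss of power. These results concern particular statistics or rates. We know of no earlier sharp bound over all selection rules for stabilized tests, or of an earlier determination of the optimal weights.

Several of our tools are borrowed. Data-dependent spending of variance is due to Fisher (1998). Conditional rejection probabilities are used by Müller and Schäfer (2004) and Koning and van Meer (2026). Their normal-quantile transform is related to Bass (1983) and Eldan (2015). The queue obeys the recursion of Lindley (1952), and carrying forward an unserved vector is known in optimization as error feedback (Karimireddy et al., 2019). Truncation of likelihood ratios is standard in sparse detection (Ingster, 1997).

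Section 2 gives the model and defines stabilized tests. Section 3 treats tests that select one predictor at a time, and Section 4 treats linear combinations. Section 5 discusses the scope of the results. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 The model and the marginal scores

We observe independent copies of $O=(X,\delta,\mathbf U)$, where $X=\min(T,C)$, $\delta=1(T\le C)$ and $\mathbf U\in\mathbb R^p$. The law of $(T,\mathbf U)$ and the dimension $p$ may vary with $n$. We assume the following.

**(A.1)** The predictors are bounded by a constant, and have mean zero and variance one.

**(A.2)** The outcome $T$ lies in $[0,\tau]$, and $C$ is independent of $(T,\mathbf U)$. The function $G(t)={\rm P}(C\ge t)$ is fixed and continuous, with $G(0)=1$ and $G(\tau)>0$.

The marginal slopes are $\Psi_k={\rm Cov}(U_k,T)$. The null hypothesis is that $\Psi=\max_k|\Psi_k|$ is zero. We treat $G$ as known until Section 4.4.

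Fix a non-degenerate working law $F_0$ for $T$ with positive mass at $\tau$, and let $m(s)=E_{F_0}[T\mid T\ge s]$. The augmented inverse-weighted response (van der Laan and Robins, 2003) is
$$
\xi=\frac{\delta X+(1-\delta)m(X)}{G(X)}-\int_0^X m\,d(1/G)-m(0).
$$
Whatever the true law of $(T,\mathbf U)$, we have $E[\xi\mid T,\mathbf U]=T-m(0)$. Let $\sigma^2=E_{F_0}\xi^2$, and define
$$
\mathbf W=\mathbf U\xi/\sigma,\qquad \Sigma=E[\mathbf W\mathbf W^T],\qquad \theta=\sqrt n\,E\mathbf W,\qquad S_n=n^{-1/2}\sum_{i=1}^n\mathbf W_i .
$$
The scores $W_k$ are uniformly bounded, and $\theta_k=\sqrt n\,\Psi_k/\sigma$. When $T\sim F_0$ is independent of $\mathbf U$, $\sigma W_k$ is the efficient influence function of $\Psi_k$. Our last assumption uses the same growth rate as HLM.

**(A.3)** The entries $\Sigma_{kk}$ are bounded away from zero, and $\log p=o(n^{1/4})$.

We write $z_\alpha=\Phi^{-1}(1-\alpha)$ and $\|b\|_\Sigma^2=b^T\Sigma b$, and let $e_k$ be the $k$th coordinate vector. The symbol $\lesssim$ hides constants that do not depend on $n$ or $p$.

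### 2.2 Stabilized tests

A *profile* is a function $w:[0,1]\to[0,\infty)$ of bounded variation with $\int_0^1w^2=1$. Put $\omega(u)=\int_u^1w$. Equal weights after a burn-in fraction $\kappa$ correspond to
$$
w_\kappa(u)=(1-\kappa)^{-1/2}1(u>\kappa).
$$

Let $N=\lceil cn\rceil$. A *stabilized statistic* with profile $w$ has the form
$$
Z=\frac1{\sqrt N}\sum_{j=1}^N w(j/N)\,b_j^T\mathbf W_j,\qquad 
\frac1N\sum_{j=1}^N\big|\|b_j\|_\Sigma^2-1\big|=o_p(1),\tag{1}
$$
where $b_j$ is any function of $O_1,\dots,O_{j-1}$. The test rejects when $Z>z_\alpha$. It is a *single-predictor* test if each $b_j$ has at most one nonzero entry.

At a null law under which $T$ and $\mathbf U$ are independent, the leading term of the HLM statistic is a single-predictor statistic with profile $w_\kappa$; see term (IV) in the proof of their Theorem 4.1. Our lower bounds are unaffected by adding $o_p(1)$ to $Z$. They are stated for $|Z|$, so they also cover two-sided p-values.

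### 2.3 A family of local alternatives

Let $P_0$ make $U_1,\dots,U_p$ independent random signs, independent of $T\sim F_0$. For fixed $p$ and $\theta\in\mathbb R^p$, and for large $n$, define
$$
dP_{n,\theta}/dP_0=1+n^{-1/2}\theta^T\mathbf W .
$$
Appendix A shows that $P_{n,\theta}$ satisfies (A.1)–(A.3), with $\Sigma=I$ and $\sqrt n\,E\mathbf W=\theta$. In particular, $S_n$ converges in law to $\mathcal N(\theta,I)$. All our lower bounds use this family, so they hold for every choice of $F_0$ and $G$.

## 3 Stabilization with a single predictor

For scores of unit variance, the Bonferroni test rejects when $\|S_n\|_\infty>z_{\alpha/(2p)}$. As $\alpha\to0$, this threshold is asymptotic to
$$
\mu_{p,\alpha}=\sqrt{2\log(2p/\alpha)},
$$
which we call the Bonferroni boundary.

The *leader rule* takes $b_j$ to be the vector $\pm e_k$ that maximizes $b^T\sum_{i<j}\mathbf W_i$. This is the selection rule of HLM, with their preliminary slope estimates replaced by the score averages. Define
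$$
c_1(w)=1+\omega(0)^{-2}.
$$

**Theorem 3.1.** *Fix a profile $w$ and $\varepsilon>0$.*

*(a) Let $c<c_1(w)$. For every sufficiently small $\alpha$ there is a dimension $p$ with the following property. For each single-predictor stabilized test with profile $w$, there is a $\theta$ with $\|\theta\|_\infty\ge\mu_{p,\alpha}$ such that, under $P_{n,\theta}$, the Bonferroni test has limiting power at least $1-\varepsilon$, whereas*
$$
\liminf_n{\rm P}(|Z|>z_\alpha)\le\varepsilon .
$$

*(b) Let $c>c_1(w)$ and let $w$ be nondecreasing. There is an $\alpha_0>0$, depending only on $w$, $c$, $\varepsilon$ and the bound on the scores, with the following property. Suppose that $\alpha\le\alpha_0$, that (A.1)–(A.3) hold, that $\max_k|\Sigma_{kk}-1|\to0$, and that $\|\theta\|_\infty\ge\mu_{p,\alpha}$. Then the leader rule satisfies*
$$
\liminf_n{\rm P}(Z>z_{\alpha/2})\ge1-\varepsilon .
$$

We have $c_1(w_\kappa)=1+1/(1-\kappa)$, and $c_1(w)\ge2$ for every profile by the Cauchy–Schwarz inequality. By this criterion the leader rule cannot be improved among single-predictor rules. Reducing the burn-in lowers the factor from $3$ to $2$, and no further.

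**Remark 3.2.** No finite factor allows a single-predictor test to match the Bonferroni test at all alternatives. Take $\theta=(1,\dots,1)$. The limiting power of the Bonferroni test tends to one as $p$ grows. The drift of a single-predictor statistic is at most $\sqrt c+o_p(1)$, by (5) below.

## 4 Stabilization with linear combinations of predictors

The relevant constant is now
$$
c(w)=\Big[\min_{0\le u\le1}\{u+\omega(u)^2\}\Big]^{-1}.\tag{2}
$$
Taking $u=1$ shows that $c(w)\ge1$. The term $u$ is the share of the sample used to find the signal, and $\omega(u)^2$ is the effective share left to test it.

### 4.1 The lower bound

By a *weighted Bonferroni test* we mean one that rejects when $|S_{n,k}|>t_k$ for some $k$, where $\sum_k2\{1-\Phi(t_k)\}\le\alpha$.

**Theorem 4.1.** *Fix $c>0$, $\eta\in(0,1/4)$ and $\varepsilon>0$. For every sufficiently small $\alpha$ there are a dimension $p$ and a weighted Bonferroni test with the following property. For each profile with $c\le(1-4\eta)c(w)$, and each stabilized test with that profile, there is a $\theta$ with one nonzero entry such that, under $P_{n,\theta}$, the weighted Bonferroni test has limiting power at least $1-\varepsilon$, whereas*
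$$
\liminf_n{\rm P}(|Z|>z_\alpha)\le\varepsilon .
$$
*If $p$ may depend on $w$, the same holds for the ordinary Bonferroni test, with $\|\theta\|_\infty\ge\mu_{p,\alpha}$.*

In the first assertion, the profile may be chosen with knowledge of the level, the design and the competing test.

### 4.2 Competing tests

Consider a test that rejects when $S_n\in\mathcal R_n$. A *smoothing* of $\mathcal R_n$ is a sequence of $C^3$ functions $\varphi_n$ such that $1_{\mathcal R_n}\le\varphi_n\le1$ and
$$
\sup_x\sum_{k_1,\dots,k_r}|\partial_{k_1}\cdots\partial_{k_r}\varphi_n(x)|\le L^r\quad(r=1,2,3),\qquad 1\le L=o(n^{1/6}).\tag{3}
$$

Multiplying $\mathbf U$ by an independent random sign turns any law into a null law with the same $\Sigma$. Let $S_n^\circ$ have the distribution of $S_n$ under this null law. The smoothing has *level $\alpha$* if
$$
\limsup_n E\varphi_n(S_n^\circ)\le\alpha.\tag{4}
$$

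**Lemma 4.2.** *Under (A.1)–(A.3), a smoothing of level $\alpha$ exists in each of the following cases.*

*(i) The dimension is fixed, $\Sigma\to\Sigma_\infty$, and $\mathcal R_n=\mathcal R$ is a closed set of $\mathcal N(0,\Sigma_\infty)$-probability at most $\alpha$.*

*(ii) We have $\log p=o(n^{1/7})$, the region is $\mathcal R_n=\{x:\max_k(|x_k|-t_{nk})>0\}$ for some thresholds $t_{nk}$, and $\limsup_n{\rm P}(S_n^\circ\in\mathcal R_n)\le\alpha$.*

Case (ii) includes the Bonferroni tests above when the scores have unit variance. It also includes the maximum test with its exact critical value, under arbitrary dependence.

### 4.3 The upper bound and the optimal weights

**Theorem 4.3.** *Fix $\alpha\in(0,1/2)$, a profile $w$, a factor $c>c(w)$, and $\lambda$ with $1<\lambda<\sqrt{c/c(w)}$. Given a smoothing $\varphi_n$ of $\mathcal R_n$, there is a stabilized statistic $Z$ with profile $w$, constructed from $\varphi_n$ and the observed scores, with the following properties. They hold for every sequence of laws under which the scores are uniformly bounded and satisfy (A.3).*

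*(a) If $\|E\mathbf W\|_\infty=o(n^{-2/3})$, and in particular under the null hypothesis, $Z$ converges in law to $\mathcal N(0,1)$.*

*(b) If (4) holds, then*
$$
\limsup_n\big\{{\rm P}(S_n\in\mathcal R_n)-{\rm P}(Z>z_\alpha)\big\}\le\exp\Big\{-\frac12\Big(\frac{\lambda-1}{\lambda+1}\Big)^2z_\alpha^2\Big\}.
$$

The bound in (b) tends to zero with $\alpha$. It does not depend on the dimension, the covariance, the alternative or the competing test. No separation between the largest slopes is assumed. Together, Theorems 4.1 and 4.3 identify $c(w)$ as the exact factor at small levels.

**Corollary 4.4.** *For equal weights,*
$$
c(w_\kappa)=\max\Big\{\frac1{1-\kappa},\ \frac4{3+\kappa}\Big\},
$$
*which is smallest at $\kappa=1/5$, where it equals $5/4$. Over all profiles, the minimum of $c(w)$ is $1+e^{-2}$. With $a=(1+e^{-2})^{-1}$, the minimum is attained, uniquely up to null sets, by*
$$
w^*(u)=\frac1{2\sqrt{\max(a-u,\,1-a)}} .
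$$

The optimal profile has no burn-in. It rises by a factor of $e$ over the first $76\%$ of the sample and is then constant.

**Remark 4.5.** To obtain the second column of Table 1, let $\max_k|\Sigma_{kk}-1|\to0$ and $\log p=o(n^{1/7})$. Apply Theorem 4.3 to the maximum test with threshold $(1+\eta)\mu_{p,\alpha}$ and $(1+2\eta)^2n$ subjects, for small $\eta>0$. This test has level $\alpha$ by a union bound and the Gaussian approximation quoted in Appendix D. By Chebyshev's inequality, its power at $\|\theta\|_\infty\ge\mu_{p,\alpha}$ tends to one as $\alpha\to0$. The last assertion of Theorem 4.1 gives the matching lower bound.

### 4.4 Estimation of $G$

Theorem 4.3 applies to any bounded scores, so the scores may be estimated from a negligible part of the sample. Let $n_0=\lceil n^{11/12}\rceil$.

**Proposition 4.6.** *Assume (A.2), that the predictors are uniformly bounded, that $\log p=o(n^{1/4})$, and that ${\rm P}(T=\tau)$ is bounded away from zero. From $2n_0$ preliminary observations, and without knowledge of $G$ or $E\mathbf U$, one can construct a score function $\hat{\mathbf W}$ that is uniformly bounded with probability tending to one and satisfies*
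$$
\big\|E[\hat{\mathbf W}(O)\mid\text{preliminary data}]-{\rm Cov}(\mathbf U,T)\big\|_\infty=o_p(n^{-2/3}).
$$

If these scores satisfy the variance condition in (A.3), Theorem 4.3 applies conditionally on the preliminary data, with both tests computed from $\hat{\mathbf W}$. The null limit and the factor $c(w)$ are unchanged.

## 5 Discussion

The results separate two sources of loss in the stabilized test. Evaluating one predictor at a time costs a factor of at least $2$. Fixing in advance how variance is spent costs only $1+e^{-2}$. Neither constant depends on the amount of censoring, which affects both tests through the same $\sigma$.

The constants are limits as $\alpha\to0$, and the examples that attain them have $\log p$ of the order of $\log(1/\alpha)$. Theorem 4.3 holds at each fixed level, but we do not claim that the constants are exact at the $5\%$ level. The competing tests depend on the data through the marginal scores, and tests that use other features of the data are not covered. Finally, our construction requires conditional rejection probabilities under a resampling law. We have not shown that it retains the low computational cost of the leader rule.

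# Appendix

## A Proofs of Theorems 3.1(a) and 4.1

We first check the claims of Section 2.3. Define the bounded function $g$ by
$$
\sigma g(t)=t/G(t)-\int_0^tm\,d(1/G)-m(0).
$$
On $\{\delta=1\}$ we have $\sigma g(T)=\xi$. On $\{T\ge x\}$,
$$
\sigma g(T)=\frac T{G(x)}+\int_x^\tau1(T\ge s)\{T-m(s)\}\,d(1/G)(s)-\int_0^xm\,d(1/G)-m(0).
$$
Under $F_0$, the second term has mean zero given $T\ge x$. Since $G$ is continuous, it follows that $E_0[g(T)\mid X,\delta]=\xi/\sigma$. Also $E_0g(T)=0$.

Hence $P_{n,\theta}$ is the observed-data law obtained by giving $(T,\mathbf U)$ the density $1+n^{-1/2}\theta^T\mathbf U\,g(T)$ and leaving $C$ unchanged. The marginal law of $\mathbf U$ does not change. The third moments of $\mathbf U$ vanish under $P_0$, so $\Sigma=I$ and $\sqrt n\,E\mathbf W=\theta$.

Let $v_j=b_j/\|b_j\|_2$, with $v_j=e_1$ if $b_j=0$. Under $P_{n,\theta}$, (1) gives
$$
Z=M+D+o_p(1),\qquad D=\frac{\sqrt c}N\sum_{j=1}^Nw(j/N)\,v_j^T\theta,\tag{5}
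$$
where $M$ is a martingale sum with predictable variance at most $1+o_p(1)$. Stopping and Chebyshev's inequality give
$$
\limsup_n{\rm P}(|M|>x)\le x^{-2}.\tag{6}
$$

**Lemma A.1.** *Fix $\theta^0\in\mathbb R^p$, $\Delta>0$, $u\in[0,1]$, $\eta>0$ and $q\le p$, with $\log q\ge(cu+\eta)\Delta^2/2$. Let $E_k$ denote expectation under $P_{n,\theta^0+\Delta e_k}$, and let $V_k=N^{-1}\sum_{j\le uN}v_{jk}^2$. Then*
$$
\limsup_n\frac1q\sum_{k=1}^qE_kV_k\le e^{-\eta\Delta^2/4}+\frac{16c}{\eta^2\Delta^2}.
$$

*Proof.* Let $\ell_k$ be the log likelihood ratio of $P_{n,\theta^0+\Delta e_k}$ to $P_{n,\theta^0}$ for the first $\lfloor uN\rfloor$ observations. By Taylor expansion, its mean and variance under $E_k$ converge to $cu\Delta^2/2$ and $cu\Delta^2$. Put $h=cu\Delta^2/2+\eta\Delta^2/4$. Since $0\le V_k\le1$,
$$
E_kV_k\le{\rm P}_k(\ell_k>h)+e^hE_{\theta^0}V_k .
$$
Apply Chebyshev's inequality to the first term. Then average over $k$, using $\sum_kV_k\le1$ and $e^h/q\le e^{-\eta\Delta^2/4}$. ∎

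In the next two proofs, $z=z_\alpha$, so that $z^2\sim2\log(1/\alpha)$ as $\alpha\to0$.

**Proof of Theorem 3.1(a).** Write $\omega_0=\omega(0)$. For small $\eta>0$, set
$$
p=\lceil e^{\omega_0^2z^2/2}\rceil,\qquad \mu=(1+\eta)z\sqrt{1+\omega_0^2},\qquad \Delta=\min\Big\{\mu,\frac{\omega_0z}{\sqrt{c+\eta}}\Big\}.
$$
Let $\theta^k$ have $k$th entry $\mu$ and all other entries $\mu-\Delta$. As $\alpha\to0$, we have $\mu/\mu_{p,\alpha}\to1+\eta$. Thus $\mu\ge\mu_{p,\alpha}$ for small $\alpha$, and the limiting power of the Bonferroni test at $\theta^k$ tends to one.

The condition $c<c_1(w)$ is equivalent to $\omega_0\sqrt{c(1+\omega_0^2)}-\omega_0^2<1$. We may therefore fix $\eta$ so small that
$$
\sqrt c\,\omega_0(\mu-\Delta)\le(1-\eta)z .
$$
Each $v_j$ is a signed coordinate vector, so $|v_j^T\theta^k|\le\mu-\Delta+\Delta|v_{jk}|$. Define $V_k$ with $u=1$. The Cauchy–Schwarz inequality gives
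$$
|D|\le(1-\eta)z+\Delta\sqrt{cV_k}+o_p(1).
$$
The ratio $\Delta/z$ is a positive constant. Lemma A.1 with $q=p$, Markov's inequality and (6) now show that
$$
\lim_{\alpha\to0}\limsup_n\frac1p\sum_{k=1}^p{\rm P}_k(|Z|>z)=0 .
$$
For small $\alpha$, at least one $\theta^k$ has the required property. ∎

**Proof of Theorem 4.1.** Take
$$
p=\lceil e^{z^2/(2\eta)}\rceil,\qquad H=\sum_{k\le p}1/k,\qquad t_k=\sqrt{2\log(kH/\alpha)}.
$$
Since $2\{1-\Phi(t)\}\le e^{-t^2/2}$, these thresholds define a weighted Bonferroni test. They do not depend on $w$.

Given $w$, let $u$ attain the minimum in (2), so that $cu+c\,\omega(u)^2\le1-4\eta$. Set
$$
s=cu+\eta,\qquad \gamma=\{c\,\omega(u)^2+\eta\}^{1/2},\qquad \mu=z/\gamma,\qquad q=\lceil e^{s\mu^2/2}\rceil .
$$
Then $s+\gamma^2\le1-2\eta$, $z\le\mu\le z/\sqrt\eta$ and $q\le p$.

Consider the alternatives $\theta^k=\mu e_k$ for $k\le q$. Since $\log H=O(\log z)$,
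$$
t_k^2\le s\mu^2+z^2+o(z^2)\le\{1-2\eta+o(1)\}\mu^2
$$
as $\alpha\to0$, uniformly in $w$ and $k\le q$. The limiting power of the weighted Bonferroni test at these alternatives therefore tends to one.

Split the sum in (5) at $uN$. The Cauchy–Schwarz inequality gives
$$
|D|\le\mu\sqrt{cV_k}+\mu\sqrt c\,\omega(u)+o_p(1).
$$
Moreover,
$$
z-\mu\sqrt c\,\omega(u)=\mu\big(\gamma-\sqrt{\gamma^2-\eta}\big)\ge\eta\mu/2 .
$$
Apply Lemma A.1 with $\theta^0=0$ and $\Delta=\mu$, together with Markov's inequality and (6). We obtain
$$
\lim_{\alpha\to0}\limsup_n\frac1q\sum_{k=1}^q{\rm P}_k(|Z|>z)=0,
$$
uniformly over the profiles and tests under consideration. This proves the first assertion.

For the second, take $p=q$. Then $\mu_{p,\alpha}^2\le\{1-2\eta+o(1)\}\mu^2$, and the same argument applies. ∎

## B Proof of Theorem 3.1(b)

We use the smooth maximum $\beta^{-1}\log\sum_{l\le2p}e^{\beta y_l}$. It exceeds $\max_ly_l$ by an amount between $0$ and $\log(2p)/\beta$. The sum of the absolute values of its derivatives of order $r\le3$ is $\lesssim\beta^{r-1}$ (Chernozhukov, Chetverikov and Kato, 2013).

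Put $\mu=\|\theta\|_\infty$, $b=\sqrt{2\log(2p)}$ and $z=\sqrt{2\log(1/\alpha)}$. Then $z\ge z_{\alpha/2}$ and $\mu^2\ge b^2+z^2$. Let $\Gamma\sim\mathcal N(0,{\rm Cov}\,\mathbf W)$, and define
$$
f(r)=E\|\Gamma+r\theta\|_\infty .
$$
This function is convex, even and $\mu$-Lipschitz. It satisfies $f(r)\ge r\mu$ and $f(0)\le\{1+o(1)\}b$.

Fix a small $\eta\in(0,1)$, and let $Y_j=j^{-1/2}\sum_{i\le j}(\mathbf W_i-E\mathbf W)$. Lindeberg's replacement argument, applied to the smooth maximum, gives
$$
\sup_x\big|E\|Y_j+x\|_\infty-E\|\Gamma+x\|_\infty\big|\lesssim b^2/\beta+\beta^2b^3/\sqrt j .
$$
Take $\beta=A_nb$, where $A_n\to\infty$ sufficiently slowly. Since $b^4=o(\sqrt n)$, the right side is $o(\mu)$, uniformly over $j\ge\eta^2n$. The Efron–Stein inequality also gives ${\rm Var}\|Y_j+x\|_\infty\lesssim1$.

Let $r_j=\sqrt{j/n}$. The leader $b_{j+1}$ is a subgradient of $\|\cdot\|_\infty$ at $Y_j+r_j\theta$. Hence
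$$
\eta\,b_{j+1}^T\theta\ge\|Y_j+r_j\theta\|_\infty-\|Y_j+(r_j-\eta)\theta\|_\infty .
$$
Let $h(r)$ be the right derivative of $f$ at $r-\eta$ if $r\ge\eta$, and zero otherwise. Then $h$ is nondecreasing, with values in $[0,\mu]$. By convexity and the preceding bounds, for $j\ge\eta^2n$,
$$
b_{j+1}^T\theta\ge h(r_j)-R_j,\qquad E|R_j|\lesssim\eta^{-1}+o(\mu).
$$
For smaller $j$ we use $b_{j+1}^T\theta\ge-\mu$. The martingale part of $Z$ has variance at most $1+o(1)$. Summing over $j$ therefore gives
$$
Z\ge\sqrt c\int_0^1w(u)h(\sqrt{cu})\,du-R,\qquad E|R|\lesssim\eta^2\mu+\eta^{-1}+o(\mu),
$$
where the implicit constant does not depend on $\alpha$ or $\eta$.

Both factors of the integrand are nondecreasing. By Chebyshev's association inequality and $\sqrt u\ge u$, the first term is at least
$$
\omega(0)\sqrt c\int_0^1h(\sqrt c\,u)\,du=\omega(0)\{f(\sqrt c-\eta)-f(0)\}\ge\omega(0)\{(\sqrt c-\eta)\mu-b\}-o(\mu).
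$$
The Cauchy–Schwarz inequality gives $b+z/\omega(0)\le\sqrt{c_1(w)}\,\mu$. Put $d=\{\sqrt c-\sqrt{c_1(w)}\}/2$. For $\eta\le d$, we obtain
$$
Z\ge z+\omega(0)d\mu-R-o(\mu).
$$
Since $\mu\ge z$, Markov's inequality yields
$$
\limsup_n{\rm P}(Z\le z)\lesssim\eta^2+(\eta z)^{-1}.
$$
Choose $\eta$ small, and then $\alpha$ small. ∎

## C Proof of Theorem 4.3

Let $K=n^{1/6}$ and $\hat\Sigma=n_0^{-1}\sum_{j\le n_0}\mathbf W_j\mathbf W_j^T$, where $n_0=\lceil n^{11/12}\rceil$. By Hoeffding's inequality and (A.3), there is a sequence $\epsilon_n\to0$ such that
$$
\max_{k,l}|\hat\Sigma_{kl}-\Sigma_{kl}|\le\epsilon_nK^{-2}\tag{7}
$$
with probability tending to one. We condition on the first $n_0$ observations and assume (7). It implies
$$
\big|\|b\|_{\hat\Sigma}^2-\|b\|_\Sigma^2\big|\le\epsilon_n\|b\|_1^2/K^2 .\tag{8}
$$

Write $\mathbf W_i'=\mathbf W_{n_0+i}$ and $x_i=n^{-1/2}\sum_{l\le i}\mathbf W_l'$. Then $x_n$ has the law of $S_n$. Since $c>1$, we have $n_0+n\le N$ for large $n$.

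The first lemma bounds the competing test by a martingale with data-dependent weights.

**Lemma C.1.** *Fix $\epsilon\in(0,1/2-\alpha)$. There are vectors $u_1,\dots,u_n$, with $u_i$ determined before $\mathbf W_i'$ is observed, such that*
$$
\frac1n\sum_{i=1}^n\|u_i\|_{\hat\Sigma}^2\le1,\qquad \|u_i\|_1\lesssim L .
$$
*If (4) holds, the sum $A=n^{-1/2}\sum_iu_i^T\mathbf W_i'$ satisfies $A\ge z_{\alpha+\epsilon}-o_p(1)$ on the event $\{x_n\in\mathcal R_n\}$.*

*Proof.* Draw $\mathbf V_1,\dots,\mathbf V_n$ independently and uniformly from $\pm\mathbf W_1,\dots,\pm\mathbf W_{n_0}$, and write $E^*$ for expectation over these draws. They are bounded, with mean zero and covariance $\hat\Sigma$. Put $\psi=\epsilon+(1-2\epsilon)\varphi_n$, and define
$$
f_i(x)=E^*\psi\Big(x+n^{-1/2}\sum_{l>i}\mathbf V_l\Big),\qquad \pi_i=f_i(x_i),\qquad y_i=\Phi^{-1}(\pi_i).
$$
Each $f_i$ satisfies (3), and $\pi_i\in[\epsilon,1-\epsilon]$.

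Since $f_{i-1}(x)=E^*f_i(x+\mathbf V_i/\sqrt n)$, expansion of $f_i$ at $x_{i-1}$ gives
$$
\pi_i-\pi_{i-1}=\frac{\nabla f_i(x_{i-1})^T\mathbf W_i'}{\sqrt n}+\frac{\langle\nabla^2f_i(x_{i-1}),\,\mathbf W_i'\mathbf W_i'^T-\hat\Sigma\rangle}{2n}+O(L^3n^{-3/2}),
$$
where $\langle\cdot,\cdot\rangle$ is the entrywise inner product.

The function $Q=\Phi^{-1}$ has three bounded derivatives on $[\epsilon,1-\epsilon]$, and $Q''=Q\,(Q')^2$. Let $g_i=Q'(\pi_{i-1})\nabla f_i(x_{i-1})$, so that $\|g_i\|_1\lesssim L$. A second expansion gives
$$
y_i-y_{i-1}=\frac{g_i^T\mathbf W_i'}{\sqrt n}+\frac{y_{i-1}\|g_i\|_{\hat\Sigma}^2}{2n}+\frac{\langle B_i,\,\mathbf W_i'\mathbf W_i'^T-\hat\Sigma\rangle}{2n}+O(L^3n^{-3/2}),\tag{9}
$$
where
$$
B_i=Q'(\pi_{i-1})\nabla^2f_i(x_{i-1})+y_{i-1}g_ig_i^T .
$$
The matrix $B_i$ is predictable, and the sum of the absolute values of its entries is $\lesssim L^2$.

For large $n$ we have $\|g_i\|^2_{\hat\Sigma}<n$. Define
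$$
\rho_0=1,\qquad \rho_i=\rho_{i-1}\big(1-\|g_i\|_{\hat\Sigma}^2/n\big)^{1/2},\qquad u_i=\rho_{i-1}g_i .
$$
Then $n^{-1}\sum_i\|u_i\|_{\hat\Sigma}^2=1-\rho_n^2\le1$. Multiplication by $\rho_i$ cancels the second term of (9), leaving
$$
\rho_iy_i-\rho_{i-1}y_{i-1}=\frac{u_i^T\mathbf W_i'}{\sqrt n}+\frac{\rho_{i-1}\langle B_i,\,\mathbf W_i'\mathbf W_i'^T-\hat\Sigma\rangle}{2n}+O(L^3n^{-3/2}).
$$

Sum over $i$. The remainders contribute $O(L^3/\sqrt n)=o(1)$. Replacing $\hat\Sigma$ by $\Sigma$ in the middle terms changes their sum by $O(\epsilon_nL^2/K^2)=o(1)$. They then form a martingale with variance $O(L^4/n)=o(1)$. This holds whatever the value of $E\mathbf W$, because $\Sigma$ is the uncentered second moment. Therefore
$$
A=\rho_ny_n-y_0+o_p(1).
$$

On $\{x_n\in\mathcal R_n\}$ we have $\pi_n=1-\epsilon$, so $y_n>0$. Finally, Lindeberg's replacement argument and (7) give
$$
\pi_0=E\psi(S_n^\circ)+O(\epsilon_nL^2/K^2+L^3/\sqrt n).
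$$
Under (4), this is at most $\alpha+\epsilon+o(1)$. Hence $-y_0\ge z_{\alpha+\epsilon}-o(1)$. ∎

The second lemma carries out the rescheduling.

**Lemma C.2.** *Let $\|\cdot\|$ be a norm. For $n_0<j\le N$, let $a_j$ be vectors and $d_j\ge0$ be constants such that*
$$
\sum_{j>i}\|a_j\|\le\sum_{j>i}d_j\qquad(n_0\le i<N).\tag{10}
$$
*Then there are vectors $v_j$, each determined by the $a_l$ with $l\le j$, such that $\|v_j\|\le1$ and $\sum_jd_jv_j=\sum_ja_j$.*

*Proof.* Start from $R_{n_0}=0$ and, with $0/0=0$, put
$$
v_j=\frac{R_{j-1}+a_j}{\max(\|R_{j-1}+a_j\|,\,d_j)},\qquad R_j=R_{j-1}+a_j-d_jv_j .
$$
Then $\|R_j\|=(\|R_{j-1}+a_j\|-d_j)_+$. Let $i$ be the last index with $R_i=0$. If $i<N$, then
$$
0<\|R_N\|\le\sum_{j>i}(\|a_j\|-d_j),
$$
which contradicts (10). Hence $R_N=0$, as required. ∎

**Construction of $Z$.** Choose $\lambda'$ with $\lambda<\lambda'<\sqrt{c/c(w)}$. Then choose $\epsilon$ so small that
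$$
\frac{\lambda'z_{\alpha+\epsilon}-z_\alpha}{\lambda'+1}>\frac{\lambda-1}{\lambda+1}\,z_\alpha .\tag{11}
$$
Let $d_j=w(j/N)/\sqrt N$. Put $a_{n_0+i}=\lambda'u_i/\sqrt n$ for $1\le i\le n$, and $a_j=0$ afterwards. We use the norm
$$
\|b\|=\max(\|b\|_{\hat\Sigma},\,\|b\|_1/K).
$$

Condition (10) is trivial for $i\ge n_0+n$. For $i=n_0+sn$ with $0\le s<1$, Lemma C.1, the Cauchy–Schwarz inequality and $L=o(K)$ give
$$
n^{-1/2}\sum_{j>i}\|a_j\|\le\lambda'\sqrt{1-s}+o(1).
$$
On the other side, (2) with $u=s/c$ gives
$$
n^{-1/2}\sum_{j>i}d_j=\sqrt c\,\omega(s/c)+o(1)\ge\sqrt{c/c(w)-s}+o(1).
$$
Both errors are uniform in $s$. Also,
$$
c/c(w)-s-\lambda'^2(1-s)\ge c/c(w)-\lambda'^2>0 .
$$
Thus (10) holds for large $n$, and Lemma C.2 provides predictable vectors $v_j$.

It remains to bring their variances up to one. Since $\|v_j\|_{\hat\Sigma}\le1$, the equation $\|v_j+te_1\|_{\hat\Sigma}=1$ has a nonnegative root and a nonpositive root. Both have absolute value at most $2\hat\Sigma_{11}^{-1/2}\lesssim1$. Let $t_j$ be the nonpositive root if $\sum_{n_0<l<j}d_lt_l>0$, and the nonnegative root otherwise. By induction, these partial sums are $O(n^{-1/2})$.

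Set $b_j=v_j+t_je_1$ for $j>n_0$, and $b_j=0$ for $j\le n_0$. Then $\|b_j\|_1\lesssim K$. By (8), $\|b_j\|_\Sigma^2=1+o(1)$ uniformly over $j>n_0$. Hence $Z=\sum_jd_jb_j^T\mathbf W_j$ satisfies (1). Moreover,
$$
\sum_{j>n_0}(d_jb_j-a_j)=O(n^{-1/2})\,e_1 .\tag{12}
$$

**Proof of (a).** The drift of $Z$ is $O(\sqrt n\,K\|E\mathbf W\|_\infty)=o(1)$. The centered increments are $O(K/\sqrt n)=o(1)$, and their conditional variances sum to $1+o(1)$. The martingale central limit theorem applies.

**Proof of (b).** By (12), the drifts of $Z$ and $\lambda'A$ cancel:
$$
Z-\lambda'A=\sum_{j>n_0}(d_jb_j-a_j)^T(\mathbf W_j-E\mathbf W)+o(1).
$$
The sum is a martingale with increments $O(K/\sqrt n)$. By (8) and Minkowski's inequality, its predictable variance is at most $(1+\lambda')^2+o(1)$.

On the event $\{x_n\in\mathcal R_n,\ Z\le z_\alpha\}$, Lemma C.1 shows that this martingale is at most $-(\lambda'z_{\alpha+\epsilon}-z_\alpha)+o_p(1)$. Freedman's (1975) inequality states that a martingale with increments bounded by $h$ and predictable variance at most $v$ falls below $-x$ with probability at most $\exp[-x^2/\{2(v+hx)\}]$. Together with (11), this bounds the limiting probability of the event by the right side of (b). Since $x_n$ has the law of $S_n$, the result follows. ∎

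## D Proofs of Lemma 4.2 and Corollary 4.4

**Proof of Lemma 4.2.** (i) Let $\eta_n=n^{-1/7}$. Convolve the indicator of the $\eta_n$-neighborhood of $\mathcal R$ with a fixed smooth kernel, rescaled to be supported in the ball of radius $\eta_n$. The result satisfies (3). It equals one on $\mathcal R$ and vanishes outside the $2\eta_n$-neighborhood. The central limit and portmanteau theorems give (4), because $\mathcal R$ is closed.

(ii) Choose $\eta_n$ such that $\eta_n\sqrt{\log(2p)}\to0$ and $\eta_n^{-1}\log^{2/3}(2p)=o(n^{1/6})$. This is possible because $\log p=o(n^{1/7})$. Let $F(x)$ be the smooth maximum of the $2p$ numbers $\pm x_k-t_{nk}$, with $\beta=\log(2p)/\eta_n$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to zero on $(-\infty,-1]$ and equal to one on $[0,\infty)$.

The function $\varphi_n=\chi(F/\eta_n)$ satisfies (3), with $L\lesssim\eta_n^{-1}\log^{2/3}(2p)$. Also,
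$$
1_{\mathcal R_n}(x)\le\varphi_n(x)\le1\{\max_k(|x_k|-t_{nk})>-2\eta_n\}.
$$
We use two results of Chernozhukov, Chetverikov and Kato (2017). For i.i.d. centered vectors with bounded coordinates and variances bounded below, their Proposition 2.1 bounds the error of Gaussian approximation on rectangles by $O[\{\log^7(pn)/n\}^{1/6}]$. Their Lemma A.1, Nazarov's inequality, shows that moving every face of a rectangle by $\eta$ changes its Gaussian probability by $O\{\eta\sqrt{\log(2p)}\}$. Hence $E\varphi_n(S_n^\circ)\le{\rm P}(S_n^\circ\in\mathcal R_n)+o(1)$. ∎

**Proof of Corollary 4.4.** For $w_\kappa$, the function $u+\omega(u)^2$ has minimum $1-\kappa$ on $[0,\kappa]$. On $[\kappa,1]$ it equals $u+(1-u)^2/(1-\kappa)$, whose minimum is $(3+\kappa)/4$. This gives the formula for $c(w_\kappa)$. One of its terms increases in $\kappa$, the other decreases, and they agree at $\kappa=1/5$.

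Next let $u_0=2a-1$. The function $w^*$ increases on $[0,u_0]$ and is constant afterwards, and
$$
\int_0^1w^{*2}=\frac14\log\frac a{1-a}+\frac12=1 .
$$
Its tail integral $\omega^*$ equals $\sqrt{a-u}$ on $[0,u_0]$ and then follows the tangent line to this concave function. Hence $\min_u\{u+\omega^*(u)^2\}=a$.

Suppose that $c(w)\le1/a$. Then $\omega\ge\omega^*$ on $[0,u_0]$. Integration by parts gives
$$
\int_0^1ww^*=w^*(0)\omega(0)+\int_0^{u_0}\omega\,dw^*\ \ge\ w^*(0)\omega^*(0)+\int_0^{u_0}\omega^*\,dw^*=1 .
$$
Equality must therefore hold in the Cauchy–Schwarz inequality, so $w=w^*$ almost everywhere. ∎

## E Proof of Proposition 4.6

Divide the preliminary data into two batches of size $n_0$, and put $r_n=\{\log(2p)/n_0\}^{1/2}$. Note that $r_n^2=o(n^{-2/3})$.

From the first batch, estimate $E[f\,1(T\ge s)]$ for $f\in\{1,T,U_k,U_kT\}$ by inverse Kaplan–Meier weighting. The errors are $O_p(r_n)$, uniformly in $k$ and $s$. Indeed, the Kaplan–Meier estimator has uniform error $O_p(n_0^{-1/2})$. With the true weights, the supremum of the error over $s$ has mean $O(n_0^{-1/2})$ for each $k$, and the bounded differences inequality permits a union bound over $k$.

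Taking ratios and truncating gives bounded estimates $\hat{\boldsymbol\mu}$, $\hat m(s)$ and $\hat{\mathbf r}(s)$ of $E\mathbf U$, $E[T\mid T\ge s]$ and ${\rm Cov}(\mathbf U,T\mid T\ge s)$. Their uniform errors are $O_p(r_n)$.

From the second batch, compute the right-continuous Kaplan–Meier estimator $\hat G$ and the Nelson–Aalen estimator $\hat\Lambda$ of the cumulative censoring hazard $\Lambda$. Let $Y(s)$ be the number at risk in this batch. For a new observation, put
$$
d\hat M(s)=1(X\in ds,\delta=0)-1(X\ge s)\,d\hat\Lambda(s),
$$
$$
\mathbf D=(\mathbf U-\hat{\boldsymbol\mu})\{T-\hat m(0)\},\qquad 
\mathbf h(s)=(\mathbf U-\hat{\boldsymbol\mu})\{\hat m(s)-\hat m(0)\}+\hat{\mathbf r}(s),
$$
and define
$$
\hat{\mathbf W}=\frac{\delta\mathbf D}{\hat G(X)}+\int_0^\tau\frac{\mathbf h}{\hat G}\,d\hat M .
$$
For some $\eta>0$, the event $Y(\tau)\ge\eta n_0$ has probability tending to one. On this event $\hat G$ is bounded away from zero, so $\hat{\mathbf W}$ is uniformly bounded.

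The identity $\delta/\hat G(X)=1-\int d\hat M/\hat G$ and independent censoring give, conditionally on both batches,
$$
E\hat{\mathbf W}=E\mathbf D+\int_0^\tau\mathbf q(s)\frac{G(s)}{\hat G(s)}\,d(\hat\Lambda-\Lambda)(s),\qquad 
\mathbf q(s)=E[1(T\ge s)\{\mathbf D-\mathbf h(s)\}].
$$
Here $\|E\mathbf D-{\rm Cov}(\mathbf U,T)\|_\infty=O_p(r_n^2)$. The function $\mathbf q$ depends only on the first batch, and $\bar q=\sup_s\|\mathbf q(s)\|_\infty=O_p(r_n)$.

On the event above, replacing $\hat G(s)$ by $\hat G(s-)$ changes the integral by $O(1/n_0)$, and inserting $1\{Y(s)\ge\eta n_0\}$ does not change it. Given the first batch, each coordinate is then a counting-process martingale. Its jumps are $\lesssim\bar q/n_0$ and its predictable variation is $\lesssim\bar q^2/n_0$. The continuous-time form of Freedman's inequality (van de Geer, 1995, Lemma 2.1) and a union bound show that the largest coordinate is $O_p(\bar q\,r_n)=O_p(r_n^2)$. ∎
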